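# Personalized Federated Learning with Multiple Known Clusters: Simultaneously Optimal Rounds, Messages, and Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-cluster personalization objective of Lyu, Hanzely, and Kolar. Minimizing it takes between-cluster rounds, rounds within each cluster, messages on each link, and gradient evaluations of each local summand. We assign an explicit condition number $\kappa$ to each of these resources. We then give one algorithm that uses every resource $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ times in expectation, with a universal constant, for arbitrary cluster sizes, penalties, and smoothness parameters. A lower bound for randomized span algorithms matches this for every resource with $\kappa\ge2$. Finally, we compare these rates with existing guarantees, which can be larger by a factor of $\sqrt n$ even for $n$ clients with identical parameters.

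## 1 Introduction

The participants in federated learning often come in known groups, such as hospitals in one region or customers in one income bracket. Members of a group tend to need similar models, and they can often reach one another more cheaply than they can reach the rest of the network.

Lyu et al. (2022) proposed an objective that pulls each personalized model toward a cluster average and a global average. Their strongest convergence theorem concerns the algorithm Async-AL2SGD+. It gives $\mathcal O((1/\rho+\sqrt{\mathcal L/(\rho\mu)})\log(1/\epsilon))$ iterations, where $\mu$ is the strong convexity parameter, $\rho$ is the probability of a network-wide gradient refresh, and $\mathcal L$ is governed by the worst client. They conjectured that its communication is optimal for multiple clusters, but gave no lower bound. This leaves two questions. How often must a given cluster, client, or data point be consulted? Can one algorithm meet all these minima at once?

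We answer both. Theorem 3.4 bounds the use of each resource by the square root of its own condition number, times $\log(1/\epsilon)$. All the bounds hold in the same run, with no further logarithmic factors. Theorem 4.2 gives the matching lower bounds for every configuration of the parameters. The minimizer is unchanged, so the statistical results of Lyu et al. continue to apply.

The main difficulty is that a cluster must answer the server after consulting only some of its clients, who in turn consult only some of their data. The answer is biased, and acceleration amplifies bias. We arrange for the mean answer to be the exact gradient of a different convex function, the expected optimal value of a randomly sampled subtree. This function serves as our Lyapunov function.

### 1.1 Related work

The closest work apart from Lyu et al. (2022) is Hanzely et al. (2020), which treats the single-cluster objective of Hanzely and Richtárik (2020). With penalty $\gamma$ and $m$ summands per client, each $\tilde L$-smooth, they obtain the optimal $\sqrt{\min\{\gamma,\tilde L\}/\mu}\log(1/\epsilon)$ rounds. A different tuning gives $(m+\sqrt{m(\tilde L+\gamma)/\mu})\log(1/\epsilon)$ gradients per client. Their lower bound for summand gradients concerns client-symmetric algorithms whose clients query simultaneously. Our clients are active at different times, and our per-client count can fall below that bound. Sadiev et al. (2021) treat gossip networks, with network-wide counts that are tight up to logarithms for full gradients.

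For a single shared model, Allen-Zhu (2017) combined acceleration with minibatches. Jin et al. (2022) and Wang and Zhang (2022) obtained finite-sum rates that depend on the square roots of the individual smoothness constants. Gradient sliding (Lan, 2016) separates the costs of two oracles. We know of no earlier method that is optimal on every link and at every level of a personalized hierarchy.

We borrow several tools. Hendrikx et al. (2019) represent summands as virtual nodes and use effective resistances. Our control variates follow SAGA (Defazio et al., 2014), and the root takes the accelerated stochastic steps of Lan (2012). Lemma B.2 is a proximal point estimate (Rockafellar, 1976). We debias inner solves by randomized telescoping (Rhee and Glynn, 2015), which Asi et al. (2021) applied to Moreau envelopes. Novoselov et al. (2026) accelerate on empirical Moreau envelopes in a flat network under interpolation. The lower bound adapts the tridiagonal quadratic of Nesterov (2018), split between machines as in Scaman et al. (2017) and Hanzely et al. (2020).

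### 1.2 Notation

In a tree with root $o$, a node $u$ has parent $u^-$, children $\operatorname{ch}(u)$, and depth $|u|$. We write $v\prec u$ if $v$ is a proper ancestor of $u$. For vectors $q=(q_u)$ and weights $\omega=(\omega_u)$, let $\|q\|_\omega^2=\sum_u\omega_u\|q_u\|^2$. We write $a\parallel b=(1/a+1/b)^{-1}$, with $a\parallel0=0$ and $\infty\parallel b=b$. The symbol $\asymp$ denotes equality up to universal constant factors.

## 2 Model Formulation

There are $n$ clients, partitioned into clusters $\mathcal I_1,\dots,\mathcal I_k$. Given $\gamma_i>0$ and $\alpha_j\in(0,1]$, the objective of Lyu et al. is

$$F(\Theta)=\sum_{j=1}^k\sum_{i\in\mathcal I_j}\Big(f_i(\theta_i)+\frac{(1-\alpha_j)\gamma_i}{2}\|\theta_i-\bar\theta_j\|^2+\frac{\alpha_j\gamma_i}{2}\|\theta_i-\bar\theta\|^2\Big).\tag{2.1}$$

Here $\theta_i\in\mathbb R^d$, $\bar\theta_j$ is the mean over $\mathcal I_j$ with weights $\gamma_i$, and $\bar\theta$ is the overall mean with weights $\alpha_j\gamma_i$. A zero penalty would split the problem into independent parts.

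**Assumption 2.1.** We have $f_i=n_i^{-1}\sum_{l=1}^{n_i}\tilde f_{il}$, where $\tilde f_{il}$ is $\mu_i$-strongly convex and $L_{il}$-smooth, with known $0<\mu_i<L_{il}$.

Let $\hat\Theta$ minimize $F$. A random output is an *$\epsilon$-solution* if

$$\mathbb E\sum_i\mu_i\|\theta_i-\hat\theta_i\|^2\le\epsilon\,\big(F(0)-F(\hat\Theta)\big).$$

The machines form a tree. The server $0$ is the parent of the cluster heads $j$, and head $j$ is the parent of its clients. We call the server and the heads *hubs*. In one *round* of a hub, it either sends one message to each of some of its children, or receives one from each of some of them. A message holds $\mathcal O(1)$ vectors and scalars. A *resource* is one of the following: the rounds of one hub, the messages on one link, or the gradient evaluations of one summand.

Let $\Gamma_j=\sum_{i\in\mathcal I_j}\gamma_i$. Give the links the weights $\gamma_{ij}=\gamma_i$ and $\gamma_{j0}=\lambda_j=\alpha_j\Gamma_j/(1-\alpha_j)$. The multi-task form of (2.1), also due to Lyu et al., is

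$$F_{MTL}(w)=\sum_if_i(w_i)+\sum_{\text{links }uv}\frac{\gamma_{uv}}2\|w_u-w_v\|^2,\tag{2.2}$$

where an infinite weight is an equality constraint. For $w_i=\theta_i$, the optimal hub variables are $w_0=\bar\theta$ and $w_j=\alpha_j\bar\theta+(1-\alpha_j)\bar\theta_j$. The resulting value is $F(\Theta)$, since both penalties equal $\frac12\sum_j(\sum_{i\in\mathcal I_j}\gamma_i\|\theta_i-\bar\theta_j\|^2+\alpha_j\Gamma_j\|\bar\theta_j-\bar\theta\|^2)$.

We now define the condition numbers. Let $L_i=n_i^{-1}\sum_lL_{il}$, and let $\mu_v=L_v=0$ at hubs. For adjacent machines $u\sim v$, define recursively

$$\mu_{u\to v}=\gamma_{uv}\parallel\Big(\mu_u+\sum_{c\sim u,\,c\ne v}\mu_{c\to u}\Big),$$

and define $L_{u\to v}$ in the same way from the numbers $L_u$. These are the least and greatest curvatures that the branch through $u$ can contribute at $v$ after its variables are minimized out. Put

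$$G_v=\Big(\mu_v+\sum_{u\sim v}\mu_{u\to v}\Big)^{-1},\qquad\chi_{u\to v}=G_v(L_{u\to v}-\mu_{u\to v}).$$

We call $\chi_{u\to v}$ the *load* of $u$ at $v$. For a set $A$ of children of a hub $v$, let

$$\kappa_v(A)=1+\min\Big\{\sum_{u\in A}\chi_{u\to v},\ \sum_{u\sim v,\,u\notin A}\chi_{u\to v}\Big\}.$$

The condition numbers of the rounds of $v$, of the link above $u$, and of the summand $\tilde f_{il}$ are

$$\kappa_v^{\rm rnd}=\max_A\kappa_v(A),\qquad\kappa_u^{\rm msg}=\kappa_{u^-}(\{u\}),\qquad\kappa_{il}^{\rm grad}=1+\frac{G_i(L_{il}-\mu_i)}{n_i}.\tag{2.3}$$

## 3 Algorithm and Convergence Analysis

Our algorithm calls itself on randomly sampled subtrees. We therefore work with a class of problems that is closed under this operation.

### 3.1 Technical Preliminaries

A *tree system* is a rooted tree in which each node has a resistance $r_u\ge0$, an offset $b_u\in\mathbb R^d$, and a convex function $h_u$. We require $r_o>0$. The function $h_u$ is $\ell_u$-smooth at a leaf, and is a known linear function elsewhere. The objective is

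$$\mathcal E(x)=\sum_u\Big(\frac{\|x_{u^-}+b_u-x_u\|^2}{2r_u}+h_u(x_u)\Big),\qquad x_{o^-}=0,$$

where $r_u=0$ imposes a constraint. By strong convexity, the optimality conditions

$$x_u=x_{u^-}+b_u-r_ug_u,\qquad g_u=\nabla h_u(x_u)+\sum_{c\in\operatorname{ch}(u)}g_c\tag{3.1}$$

have a unique solution $(x^*,g^*)$. The algorithm maintains an estimate $q$ of $g^*$.

When $\ell_u>0$ at all leaves, define

$$R_u=\sum_{v\preceq u}r_v,\qquad\sigma_u=r_u+s_u,\qquad\frac1{s_u}=\begin{cases}\ell_u&\text{at a leaf},\\ \sum_{c\in\operatorname{ch}(u)}1/\sigma_c&\text{elsewhere.}\end{cases}$$

**Proposition 3.1.** Attach a leaf $(i,l)$ to client $i$ for each summand. There are a tree system on this tree and known numbers $\pi_v>0$ such that $\mathcal E(x)=F_{MTL}(w)$ under the substitution $w_v=\pi_vx_v$. Its offsets and its internal functions are zero. Moreover,

$$R_{u^-}/\sigma_u=\chi_{u\to u^-}\ \text{ for machines }u\ne0,\qquad1+R_u/s_u=\kappa^{\rm grad}_{il}\ \text{ for }u=(i,l),$$

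and $\kappa_j^{\rm msg}\le2(1+\chi_{0\to j})$ for every head $j$.

*Proof.* See Section A.1.

### 3.2 Recursive Accelerated Subtree Sampling (RASS)

In this subsection all resistances are positive and the height is at most $H$. Let $Z_u=\max_{v\preceq u}r_v$. Let $\Lambda_u=\ell_u$ at a leaf and $\Lambda_u=\sum_{c\in\operatorname{ch}(u)}1/r_c$ elsewhere.

Sampling changes the norm in which the recursive calls must be accurate, so we treat a family of norms. Positive weights $\omega$ are *admissible* if, for each $c\ne o$,

- $\omega_c/r_c\le\omega_{c^-}/r_{c^-}$, and
- when this inequality is strict, $\omega_c\ge\omega_v$ for all $v\prec c$.

The weights $\omega=r$ are admissible. Admissibility is invariant under scaling, so we normalize $\omega_o=r_o$. Then $\omega_u\le r_u$ for all $u$.

For $H\ge1$, set

$$\nu=\frac1{100},\quad B=\frac H\nu,\quad N=B\sqrt{1+r_o\Lambda_o},\quad a_t=\frac t{2N^2},\quad A_t=\frac{t(t+1)}{4N^2}.$$

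Set $P_o=1$ and $\tau_o=0$. For $u\ne o$, set

$$P_u=\min\Big\{P_{u^-},\ \frac{B^{|u|}}N\sqrt{\frac{Z_u}{r_u}}\Big\},\qquad p_u=\frac{P_u}{P_{u^-}},\qquad\tau_u=\nu\omega_u.$$

Draw independent coins $\xi_u\sim\operatorname{Bernoulli}(p_u)$. Let $S$ consist of the nodes $u\ne o$ with $\xi_v=1$ for all $o\prec v\preceq u$, so that $\mathbb P(u\in S)=P_u$. Put $\zeta_u=\sum_{c\in\operatorname{ch}(u)}(1-\xi_c/p_c)q_c$. Given a point $x_o=X$, an initial estimate $q^0$, and a current estimate $q$, the *sampled system* is

$$x_u=x_{u^-}+b_u-\tau_u(q_u-q_u^0)-r_ug_u,\qquad g_u=\nabla h_u(x_u)+\zeta_u+\sum_{c\in\operatorname{ch}(u)\cap S}\frac{g_c}{p_c},\qquad u\in S.\tag{3.2}$$

It has one component for each sampled child of the root. In the unknowns $(x_u,g_u/P_u)$, each component is a tree system of height at most $H-1$, with $X$ absorbed into its root offset. Its resistances and functions, and the weights we give it, are

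$$\hat r_u=P_ur_u,\qquad\hat h_u=(h_u+\langle\zeta_u,\cdot\rangle)/P_u,\qquad\hat\omega_u=P_u^2\omega_u.\tag{3.3}$$

Independently for each component, draw an integer $J\ge0$ with $\mathbb P(J\ge s)=2^{-s}$. Starting from $\hat q_u^{(0)}=q_u/P_u$, apply Algorithm 1 to the component $3+J$ times in succession, obtaining $\hat q^{(1)},\hat q^{(2)},\dots$. Set

$$\tilde g_u=P_u\Big(\hat q_u^{(3)}+\sum_{s=1}^J2^s\big(\hat q_u^{(3+s)}-\hat q_u^{(2+s)}\big)\Big).\tag{3.4}$$

**Algorithm 1 (RASS).** Input: a tree system, admissible weights $\omega$, and $q^0$.

1. Set $y=z=b_o-r_oq_o^0$ and $q=q^0$.
2. If the tree is a single node, update $y$ by $\lceil8\sqrt{1+r_o\ell_o}\rceil$ accelerated gradient steps on $\mathcal E$.
3. Otherwise, for $t=1,\dots,T=\lceil3N/\nu\rceil$:
   - Set $X=(A_{t-1}y+a_tz)/A_t$, draw $S$, and compute (3.4).
   - Set $\tilde\nabla=(X-b_o)/r_o+\nabla h_o+\zeta_o+\sum_{c\in\operatorname{ch}(o)\cap S}\tilde g_c/p_c$.
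   - Update $z\leftarrow z-a_tr_o\tilde\nabla$, and then $y\leftarrow(A_{t-1}y+a_tz)/A_t$.
   - Update $q_u\leftarrow\tilde g_u$ for each $u\in S$ with $(t+1)P_u\ge4$.
4. Set $q_o=(b_o-y)/r_o$ and return $q$.

### 3.3 Convergence Analysis

For now, regard each node as a separate machine. The *work* of a node is its number of rounds if it is internal, and its number of gradient evaluations if it is a leaf. Constants $C_H$ depend only on $H$.

**Theorem 3.2.** If all $r_u>0$ and $\omega$ is admissible, Algorithm 1 returns $q$ with

$$\mathbb E\|q-g^*\|_\omega^2\le\tfrac1{16}\|q^0-g^*\|_\omega^2.$$

In expectation, the link above $u$ carries at most $C_H\sqrt{Z_u/r_u}$ messages, and the work of $u$ is at most $C_H\sqrt{Z_u(1/r_u+\Lambda_u)}$.

*Proof.* See Section A.2.

Small resistances make these bounds large, so we regularize. Let $\eta=1/(16(H+1))$. An *epoch* started at $q$ forms the system with resistances $r_u+\eta\sigma_u$ and offsets $b_u+\eta\sigma_uq_u$. Starting from $q$, it applies Algorithm 1 to this system $\lceil\log_{16}(162/\eta)\rceil$ times in succession, with $\omega=r+\eta\sigma$.

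**Proposition 3.3.** For any tree system of height at most $H$ with $\ell_u>0$ at the leaves, an epoch returns $q^+$ with $\mathbb E\|q^+-g^*\|_\sigma^2\le\frac1{16}\|q-g^*\|_\sigma^2$. In expectation, the link above $u$ carries at most $C_H\sqrt{1+R_{u^-}/\sigma_u}$ messages, and the work of $u$ is at most $C_H\sqrt{1+R_u/s_u}$.

*Proof.* See Section A.3.

It remains to assign the nodes of Proposition 3.1 to machines. Each client runs its own node and its leaves. Call a child $u^*$ of a hub $v$ *dominant* if its load exceeds half of $\sum_{u\sim v}\chi_{u\to v}$. A hub without a dominant child runs its own node. Otherwise, node $v$ runs on the machine that runs node $u^*$. The other children of $v$, if any, are then regrouped under a new child $v'$ of $v$, which runs on the hub and has zero resistance, offset, and function. This preserves the objective and the values $R_u,s_u,\sigma_u$ of the old nodes. The height is at most $H=5$.

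**Algorithm 2.**

1. From the leaves upward, set $q_u=(s_u/\sigma_u)(\nabla h_u(0)+\sum_{c\in\operatorname{ch}(u)}q_c)$.
2. Run $\lceil\log_{16}(12/\epsilon)\rceil$ epochs.
3. From the root downward, set $x_u=x_{u^-}-r_uq_u$. Client $i$ outputs $\theta_i=\pi_ix_i$.

**Theorem 3.4 (Convergence Rate).** There is a universal constant $C$ such that, under Assumption 2.1 and for every $\epsilon\in(0,1/2]$, Algorithm 2 returns an $\epsilon$-solution and uses every resource at most

$$C\sqrt\kappa\,\log(1/\epsilon)$$

times in expectation, where $\kappa$ is the condition number (2.3) of that resource.

*Proof.* See Section A.4.

In the parameters of Lyu et al., the theorem has the following simpler consequence.

**Corollary 3.5.** Suppose $\mu_i=\mu$ and $L_{il}=\tilde L$. Let $\bar\gamma_j=\max_{i\in\mathcal I_j}\gamma_i$ and $C_1=\max_j\alpha_j\bar\gamma_j$. Up to a factor $\mathcal O(\log(1/\epsilon))$, one run of Algorithm 2 uses, in expectation, at most

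- $\sqrt{1+\min\{C_1,\tilde L\}/\mu}$ between-cluster rounds,
- $\sqrt{1+\min\{\bar\gamma_j,\tilde L\}/\mu}$ rounds within cluster $j$, and
- $n_i+\sqrt{n_i\tilde LG_i}$ gradient evaluations at client $i$, where $G_i\le1/\mu$.

*Proof.* See Section A.5.

The theorem can be much stronger than the corollary. If $\alpha_j\bar\gamma_j\le\mu$ for all clusters but one, then $\kappa_0^{\rm rnd}\le2$, however large $C_1$ and $\tilde L$ are.

## 4 Lower Bounds

We adapt the span model of Hanzely et al. (2020) to the hierarchy. Algorithm 2 belongs to this model.

**Assumption 4.1.** Each machine holds a subspace of $\mathbb R^d$, initially $\{0\}$. Client $i$ may add $\nabla\tilde f_{il}(\theta)$ to its subspace, for any $\theta$ in that subspace. The receiver of a message may add the sender's entire subspace. Each client outputs a point of its subspace. All choices may be random and adaptive.

**Theorem 4.2.** Fix the clusters and all parameters $\alpha_j,\gamma_i,n_i,\mu_i,L_{il}$. Fix a resource with condition number $\kappa>1$. For all sufficiently small $\epsilon$, there are a dimension $d$ and quadratic summands satisfying Assumption 2.1 with the following property. Every algorithm that satisfies Assumption 4.1 and returns an $\epsilon$-solution uses this resource at least

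$$\tfrac1{10}\sqrt{\kappa-1}\,\log(1/\epsilon)$$

times in expectation, even if all other resources are free.

*Proof.* See Section A.6.

Thus, among resources with $\kappa\ge2$, spending more of one cannot save more than a constant factor of another in the worst case.

## 5 Case Study: Clusters of Equal Size

Suppose there are $k\ge2$ clusters of size $n/k\ge2$. Let $n_i=m$, $\gamma_i=\gamma$, $\alpha_j=\alpha$, $\mu_i=\mu$, and $L_{il}=\tilde L\ge2\mu$.

**Corollary 5.1.** Let $\beta=\frac1k+\frac{k-1}k\cdot\frac{(1-\alpha)\mu}{\mu+\alpha\gamma}$. Then

$$\kappa_0^{\rm rnd}\asymp1+\frac{\min\{\alpha\gamma,\tilde L\}}\mu,\qquad\kappa_j^{\rm msg}\asymp1+\frac{\min\{\alpha\gamma,\tilde L\}}{k\mu},$$

$$\kappa_j^{\rm rnd}\asymp1+\frac{\beta\min\{\gamma,\tilde L\}}\mu,\qquad\kappa_i^{\rm msg}\asymp1+\frac{k\beta\min\{\gamma,\tilde L\}}{n\mu},$$

$$\kappa_{il}^{\rm grad}\asymp1+\frac{\tilde L}{mn}\Big(\frac1\mu+\frac{k-1}{\mu+\alpha\gamma}+\frac{n-k}{\mu+\gamma}\Big).$$

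*Proof.* See Section A.7.

We compare these rates with the guarantee for Async-AL2SGD+, whose communication probabilities are $p_0$ and $p_j$. One of its iterations costs on average about $p_0(1-p_0)+\rho$ network-wide rounds and $(1-p_0)(1-p_j)+\rho m$ gradients per client. The round counts stated by Lyu et al. omit the term $\rho$. We include it because each refresh averages over all clusters.

Their constant $\mathcal L$ is at least $2\alpha\gamma/p_0$ and at least $\tilde L/((1-p_0)(1-p_j))$. By the AM–GM inequality, no tuning brings their guarantee below order $\sqrt{\min\{\alpha\gamma,\tilde L\}/\mu}$ network-wide rounds or $\sqrt{m\tilde L/\mu}$ gradients per client. The table takes $\alpha=1/2$, $\gamma=\tilde L$, and $K=\tilde L/\mu\ge mn$. It omits constants and the factor $\log(1/\epsilon)$.

| Resource | Async-AL2SGD+ guarantee, at best | Algorithm 2 and lower bound |
|---|---|---|
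| Between-cluster rounds | $\sqrt K$ | $\sqrt K$ |
| Messages between the server and a head | $\sqrt K$ | $\sqrt{K/k}$ |
| Rounds of a head | $\sqrt K$ | $\sqrt{K/k}$ |
| Messages between a head and a client | $\sqrt K$ | $\sqrt{K/n}$ |
| Gradients of a summand | $\sqrt{K/m}$ | $\sqrt{K/(mn)}$ |

### 5.1 Limitations of the Bounds

The constant $C$ produced by our recursion is very large, and we make no claim about practical speed. We count uses of resources rather than elapsed time, and a hub waits while its sampled children work. The lower bound needs Assumption 4.1, an $\epsilon$ that is small in terms of the parameters, and a dimension that grows as $\epsilon$ decreases. A resource with $\kappa<2$ is used $\mathcal O(\log(1/\epsilon))$ times, and we do not claim that this is tight as $\kappa\to1$.

## 6 Conclusions and Future Directions

We have determined the cost of multi-cluster personalization separately for each hub, link, and summand, and shown that one algorithm attains all these costs. Proposition 3.3 also covers deeper trees, with a constant that depends on the height. Whether this dependence is necessary is open, as is the existence of a loopless method with the same guarantees and small constants.

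## A Missing Lemmas and Proofs

### A.1 Proof of Proposition 3.1

Write $F_{MTL}(w)=\frac12Q(w)+\sum_{i,l}\bar h_{il}(w_i)$, where

$$Q(w)=\sum_i\mu_i\|w_i\|^2+\sum_{uv}\gamma_{uv}\|w_u-w_v\|^2,\qquad\bar h_{il}=\frac1{n_i}\Big(\tilde f_{il}-\frac{\mu_i}2\|\cdot\|^2\Big).$$

In the tree of machines, let $m_u=\mu_u+\sum_{c\in\operatorname{ch}(u)}\mu_{c\to u}>0$. Set $\pi_0=1$ and $r_0=1/m_0$. For $u$ with parent $v$, set

$$\pi_u=\frac{\gamma_{uv}}{\gamma_{uv}+m_u}\pi_v,\qquad r_u=\frac1{\pi_u^2(\gamma_{uv}+m_u)},$$

with $\pi_u=\pi_v$ and $r_u=0$ if $\gamma_{uv}=\infty$. Completing the square gives

$$\gamma_{uv}\|w_u-w_v\|^2+m_u\|w_u\|^2=\|x_u-x_v\|^2/r_u+\mu_{u\to v}\|w_v\|^2.$$

Applying this from the clients upward yields

$$Q(w)=\sum_u\|x_u-x_{u^-}\|^2/r_u.\tag{A.1}$$

Give the leaf $u=(i,l)$ resistance zero and the function $h_u(x)=\bar h_{il}(\pi_ix)$. This function is convex, with $\ell_u=\pi_i^2(L_{il}-\mu_i)/n_i$. Then $\mathcal E=F_{MTL}$.

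The remaining claims involve only the parameters. To verify them, take $d=1$ and let each $\tilde f_{il}(w)$ be $\mu_iw^2/2$ or $L_{il}w^2/2$. Minimize over all variables except the one at $v$, and compare the resulting curvatures in the two coordinate systems.

- If all summands have the smaller curvature, we get $\pi_v^2/G_v=1/R_v$. Taking $v=i$ proves the claim for leaves.
- If exactly the summands below a child $u$ of $v$ have the larger curvature, we get $\pi_v^2(1+\chi_{u\to v})/G_v=1/R_v+1/\sigma_u$. Hence $\chi_{u\to v}=R_v/\sigma_u$.
- If $v=j$ and exactly the summands outside cluster $j$ have the larger curvature, we get $(1+\chi_{0\to j})/R_j=(r_j+R_0/(1+\chi'))^{-1}$, where $\chi'=\sum_{j'\ne j}\chi_{j'\to0}$.

Since $R_j=r_j+R_0$ and $r_j\le\sigma_j$, the last identity implies

$$\frac1{1+\chi_{0\to j}}\le\frac{r_j}{r_j+R_0}+\frac1{1+\chi'}\le\frac1{1+\chi_{j\to0}}+\frac1{1+\chi'}\le\frac2{\kappa_j^{\rm msg}}.\qquad\square$$

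### A.2 Proof of Theorem 3.2

We use induction on $H$. For a single node, $\mathcal E$ is $1/r_o$-strongly convex and $(1/r_o+\ell_o)$-smooth. By Theorem B.3(b), $t$ steps multiply the squared distance to $x_o^*$ by at most $4(1+r_o\ell_o)/(t+1)^2$. Since $g_o^*=(b_o-x_o^*)/r_o$, the claim follows.

Now let the tree have more than one node. We first justify the recursive calls. We then bound the effect of a single coin, construct the Lyapunov function, and count the resources.

**Lemma A.1 (Sampling Probabilities).** For every $u\ne o$, we have $NP_u\ge B$ and $N^2P_u^2r_u\le B^{2|u|}Z_u$. If $|c|=1$ or $p_c<1$, then

$$N^2P_c^2\omega_c\ge B^{2|c|}Z_{c^-},\qquad P_v^2r_v\le P_c^2\omega_c/B^2\quad\text{for }o\prec v\prec c.\tag{A.2}$$

The weights in (3.3) are admissible.

*Proof.* The first two claims follow from the definition of $P_u$, since $N\ge B$ and $Z_u\ge r_u$.

If $|c|=1$, then $Z_c/r_c\le1+r_o\Lambda_o$. So in both cases of (A.2) we have $NP_c=B^{|c|}\sqrt{Z_c/r_c}$. This proves the first inequality when $\omega_c=r_c$.

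Otherwise, let $u\preceq c$ be the first node on the path from $o$ with $\omega_u<r_u$. Admissibility gives $r_u>\omega_u\ge Z_{u^-}$. Thus $Z_u=r_u$ and $NP_u\le B^{|u|}$, which forces $p_v=1$ for all $v\succ u$. Hence $u=c$, and $N^2P_c^2\omega_c=B^{2|c|}\omega_c\ge B^{2|c|}Z_{c^-}$. The second inequality in (A.2) follows from the first, because $N^2P_v^2r_v\le B^{2|c|-2}Z_{c^-}$.

The ratio $\hat\omega_u/\hat r_u=P_u\omega_u/r_u$ is nonincreasing down the tree. Suppose it drops at $c$, and let $o\prec v\prec c$. If $p_c<1$, then (A.2) and $\omega_v\le r_v$ give $\hat\omega_c\ge\hat\omega_v$. If $p_c=1$, then $\omega/r$ drops at $c$, so $\omega_c$ is at least the weight of every ancestor. This suffices when $P_v=P_c$. When $P_v>P_c$, let $c'$ be the deepest node with $v\prec c'\prec c$ and $p_{c'}<1$. Then $P_{c'}=P_c$, so $\hat\omega_c\ge\hat\omega_{c'}\ge\hat\omega_v$ by (A.2). $\square$

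**Lemma A.2 (Inner Estimates).** Condition on $X$, $q$, and $S$, and let $g$ solve (3.2). Then $\mathbb E\tilde g_u=g_u$ for $u\in S$, and

$$\mathbb E\sum_{u\in S}\omega_u\|\tilde g_u-g_u\|^2\le\nu\sum_{u\in S}\omega_u\|q_u-g_u\|^2.$$

*Proof.* Fix a component, use the norm $(\mathbb E\|\cdot\|_{\hat\omega}^2)^{1/2}$, and let $e$ be the initial error. By Lemma A.1 and the induction hypothesis, $\hat q^{(s)}$ has error at most $4^{-s}e$. Since $J$ is independent of the iterates, the term $\mathbf 1\{J\ge s\}2^s(\hat q^{(3+s)}-\hat q^{(2+s)})$ has norm at most $5\cdot4^{-3}2^{-3s/2}e$. The series therefore converges in $L^2$, and its mean telescopes to the solution. The total error is at most $4^{-3}(1+5\sum_{s\ge1}2^{-3s/2})e\le e/10$. $\square$

**Centering.** Let $(x^\circ,g^\circ)$ solve the tree system with resistances $r_u+\tau_u$ and offsets $b_u+\tau_uq_u^0$. Lemma B.2 gives

$$\|g^\circ-g^*\|_\omega^2\le\tfrac\nu4\|q^0-g^*\|_\omega^2.\tag{A.3}$$

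Subtract $x_u^\circ$ from $x_u$, subtract $x_o^\circ$ from $X,y,z$, and subtract $g_u^\circ$ from $g_u,\tilde g_u,q_u,q_u^0$. Then (3.2) and the updates of $y,z,q$ keep their form, with two changes. The function $h_u$ becomes $h_u(x_u^\circ+\cdot)-h_u(x_u^\circ)-\langle\nabla h_u(x_u^\circ),\cdot\rangle$, and the vector $b_u+\tau_uq_u^0$ becomes zero. In these coordinates $h_u\ge0=h_u(0)$, $h_o=0$, $b_o=0$, and

$$x_u=x_{u^-}-\tau_uq_u-r_ug_u,\qquad u\in S.\tag{A.4}$$

We use these coordinates through (A.7). Unrestricted sums over $u$ exclude the root.

Fix $X$ and $q$. Write $\mathbb E_u$ for expectation given $u\in S$, and define

$$\bar g_u=\mathbb E_ug_u,\qquad D_u=\mathbb E_u\|g_u-q_u\|^2,\qquad\mathcal D=\sum_uP_u\tau_uD_u.$$

Let $\delta_c=\mathbb E_{c^-}[(1-\xi_c/p_c)x_{c^-}]$ if $|c|\ge2$, and $\delta_c=0$ if $|c|=1$.

**Lemma A.3 (Stability).** We have $\|\delta_c\|\le\nu\tau_c\sqrt{D_c}$ and $\sum_uP_u\tau_u\mathbb E_u\|g_u-\bar g_u\|^2\le\nu^2\mathcal D$.

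*Proof.* Fix $c$ with $|c|\ge2$ and $p_c<1$. Fix all coins except $\xi_c$, with $c^-\in S$. Let $S^0$ be the sample when $\xi_c=0$. Let $\partial$ denote the value at $\xi_c=1$ minus the value at $\xi_c=0$, and let $g_c$ denote the value at $\xi_c=1$. Put $I_u=\partial g_u/P_u$ for $u\in S^0$, and $I_c=(g_c-q_c)/P_c$. By (3.2), for $u\in S^0$,

$$\partial x_u=\partial x_{u^-}-\hat r_uI_u,\qquad I_u=\frac{\partial[\nabla h_u(x_u)]}{P_u}+\sum_{v\in\operatorname{ch}(u)\cap(S^0\cup\{c\})}I_v,$$

and $\partial x_o=0$.

Let $v_1,\dots,v_m,v_{m+1}=c$ be the path to $c$ from a child of the root. Nothing changes outside the subtree of $v_1$. For $1\le s\le m$, let $U_s$ consist of the nodes of $S^0$ in the subtree of $v_1$ but not in that of $v_{s+1}$. Put

$$e_s=\sum_{u\in U_s}\hat r_u\|I_u\|^2,\qquad\hat R_s=\hat r_{v_1}+\dots+\hat r_{v_s}.$$

Lemma B.1 on $U_s$ and the monotonicity of $\nabla h_u$ give $e_s\le-\langle\partial x_{v_s},I_{v_{s+1}}\rangle$. Cauchy–Schwarz along the path gives $\|\partial x_{v_s}\|^2\le\hat R_se_s$. Hence $e_s\le\hat R_s\|I_{v_{s+1}}\|^2$. For $s<m$, it follows that

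$$e_{s+1}\ge e_s+\hat r_{v_{s+1}}\|I_{v_{s+1}}\|^2\ge e_s\hat R_{s+1}/\hat R_s.$$

So $e_s/\hat R_s$ is nondecreasing, and $e_s\le\hat R_s\|I_c\|^2$ for all $s$.

By (A.2), $P_c\hat R_s\le P_{v_s}\hat R_s\le HP_c^2\omega_c/B^2$. Every $u\in U_s\setminus U_{s-1}$ has $P_u\le P_{v_s}$, where $U_0=\emptyset$. Since $H/B=\nu$, we obtain

$$\|\partial x_{c^-}\|\le\hat R_m\|I_c\|\le\nu\tau_c\|g_c-q_c\|,$$

$$\sum_{u\in S^0}r_u\|\partial g_u\|^2\le\sum_{s=1}^mP_{v_s}e_s\le\nu^2\omega_c\|g_c-q_c\|^2.$$

The first claim follows because $\delta_c=-(1-p_c)\mathbb E_{c^-}\partial x_{c^-}$, and $\delta_c=0$ when $p_c=1$.

For the second claim, apply Theorem B.3(c) to $g_u$ conditionally on $u\in S$. The free coins are the $\xi_c$ with $c\not\preceq u$. Such a coin contributes only if $|c|\ge2$, $p_c<1$, and $c^-\in S$. Multiply by $P_u\tau_u\le\nu P_ur_u$ and sum over $u$. The result is at most

$$\nu\sum_{c:\,|c|\ge2,\ p_c<1}p_c\,\mathbb E\Big[\mathbf 1\{c^-\in S\}\sum_{u\in S^0}r_u\|\partial g_u\|^2\Big]\le\nu^3\sum_cP_c\omega_cD_c=\nu^2\mathcal D.\qquad\square$$

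With $x_o=X$, define

$$W(X,q)=\frac{\|X\|^2}{2r_o}+\frac12\|q\|_\tau^2+\mathbb E\min_{(x_u)_{u\in S}}\sum_{u\in S}\frac1{P_u}\Big(\frac{\|x_{u^-}-\tau_uq_u-x_u\|^2}{2r_u}+h_u(x_u)+\langle\zeta_u,x_u\rangle\Big).$$

The inner minimizer is the solution of the sampled system. The function $W$ is convex in $X$, because the inner objective is jointly convex in $(X,x)$.

**Lemma A.4 (Lyapunov Function).** The gradient of $W$ in $X$ is $\nabla W=X/r_o+\sum_{c\in\operatorname{ch}(o)}\bar g_c$, and the following hold.

(a) For any increments $\Delta_o$ and $\Delta=(\Delta_u)_{u\ne o}$,

$$\begin{aligned}W(X+\Delta_o,q+\Delta)\le{}&W(X,q)+\langle\nabla W,\Delta_o\rangle+(1/r_o+\Lambda_o)\|\Delta_o\|^2\\&+\sum_u\langle\tau_u(q_u-\bar g_u)+\delta_u,\Delta_u\rangle+(\tfrac12+\nu)\|\Delta\|_\tau^2.\end{aligned}$$

(b) $W(X,q)\le\langle\nabla W,X\rangle+\mathcal R$, where $\mathcal R=\frac12\sum_u(\tau_uD_u-r_u\mathbb E_u\|g_u\|^2)$.

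(c) $W(X,q)\ge\|X\|^2/(2r_o)+\frac14\|q\|_\tau^2$.

*Proof.* (a) For each $S$, evaluate the new inner objective at the old minimizer. Expanding gives the stated linear terms, with $\delta_u$ arising from the change in $\zeta_{u^-}$. The quadratic terms are

$$\frac{\|\Delta_o\|^2}{2r_o}+\frac12\|\Delta\|_\tau^2+\sum_u\frac{\|\mathbf 1\{u^-=o\}\Delta_o-\tau_u\Delta_u\|^2}{2r_u}.$$

Now use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $\tau_u\le\nu r_u$. Together with convexity, this upper bound also identifies the gradient.

(b) Convexity gives $h_u(x_u)\le\langle\nabla h_u(x_u),x_u\rangle$. By (3.2), (A.4), and Lemma B.1 with $I_u=g_u/P_u$,

$$\sum_{u\in S}\frac{\langle\nabla h_u(x_u)+\zeta_u,x_u\rangle}{P_u}=\sum_{c\in\operatorname{ch}(o)\cap S}\frac{\langle g_c,X\rangle}{P_c}-\sum_{u\in S}\frac{r_u\|g_u\|^2+\tau_u\langle g_u,q_u\rangle}{P_u}.$$

Taking expectations,

$$W\le\langle\nabla W,X\rangle+\sum_u\Big(\frac{\tau_u}2\|q_u\|^2-\tau_u\langle\bar g_u,q_u\rangle-\frac{r_u}2\mathbb E_u\|g_u\|^2\Big).$$

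The claim follows from $\|q_u\|^2-2\langle\bar g_u,q_u\rangle\le D_u$.

(c) For $|c|\ge2$, let $Y_c=\mathbf 1\{c^-\in S\}(1-\xi_c/p_c)/P_{c^-}$. These variables have mean zero and variance $(1-p_c)/P_c$. They are uncorrelated: if $c\ne c'$ and $|c|\ge|c'|$, then $\xi_c$ is independent of $\mathbf 1\{c^-\in S\}Y_{c'}$.

By (A.4), $x_u$ is a deterministic vector minus $\sum_{o\prec v\preceq u}r_vg_v$. With $V_v=\sum_{c\succ v}Y_cq_c$, it follows that

$$\mathbb E\sum_{u\in S}\frac{\langle\zeta_u,x_u\rangle}{P_u}=-\mathbb E\sum_{v\in S}r_v\langle g_v,V_v\rangle.$$

We have $h_u\ge0$ and $\|g_v\|^2/(2P_v)-\langle g_v,V_v\rangle\ge-P_v\|V_v\|^2/2$. So the expected minimum in $W$ is at least

$$-\frac12\sum_{v\ne o}P_vr_v\mathbb E\|V_v\|^2=-\frac12\sum_{|c|\ge2}\frac{1-p_c}{P_c}\|q_c\|^2\sum_{o\prec v\prec c}P_vr_v\ge-\frac\nu2\|q\|_\tau^2.$$

The last step uses $P_vr_v/P_c\le P_v^2r_v/P_c^2\le\omega_c/B^2$, which holds by (A.2) when $p_c<1$. $\square$

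**One iteration.** Condition on the state $(y,z,q)$ before iteration $t$, and mark updated values by $+$. Call $u$ *active* if $(t+1)P_u\ge4$, or equivalently $A_tP_u\ge2a_t$. Let $\mathcal D_{\rm act}$ be the part of $\mathcal D$ contributed by active nodes.

Apply Lemma A.4(a) with $\Delta_o=y^+-X=(a_t/A_t)(z^+-z)$ and $\Delta=q^+-q$. For active $u$, we have $\mathbb E\Delta_u=P_u(\bar g_u-q_u)$ and $\|\bar g_u-q_u\|^2=D_u-\mathbb E_u\|g_u-\bar g_u\|^2$. By Lemmas A.2 and A.3, the second line of (a) has expectation at most

$$-\mathcal D_{\rm act}+\nu^2\mathcal D+\nu\mathcal D+(\tfrac12+\nu)(\mathcal D_{\rm act}+\nu\mathcal D)\le-\tfrac12\mathcal D_{\rm act}+3\nu\mathcal D.\tag{A.5}$$

By Lemma A.2, $\mathbb E\tilde\nabla=\nabla W$. Different children of the root contribute independently to $\tilde\nabla$, and (A.2) gives $r_o/p_c\le\nu N^2P_c\tau_c$ for each of them. Since $a_t^2\le A_t/N^2$,

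$$a_t^2r_o\mathbb E\|\tilde\nabla-\nabla W\|^2\le a_t^2\sum_{c\in\operatorname{ch}(o)}\frac{r_o}{p_c}\mathbb E_c\|\tilde g_c-q_c\|^2\le2\nu A_t\mathcal D.\tag{A.6}$$

Convexity in $X$, Lemma A.4(b), and $A_tX=A_{t-1}y+a_tz$ imply

$$A_tW(X,q)\le A_{t-1}W(y,q)+a_t\langle\nabla W,z\rangle+a_t\mathcal R.$$

We also have $(1/r_o+\Lambda_o)a_t^2/A_t\le1/(4r_o)$ and

$$\frac{\|z^+\|^2-\|z\|^2}{2r_o}=-a_t\langle\tilde\nabla,z^+\rangle-\frac{\|z^+-z\|^2}{2r_o}.$$

Let $\Phi_t=A_tW(y,q)+\|z\|^2/(2r_o)$, evaluated after iteration $t$. Add the last two displays to $A_t$ times (a). In the resulting bound on $\Phi_t-\Phi_{t-1}$, the terms involving $z$ and $z^+$ sum to at most

$$a_t\langle\nabla W-\tilde\nabla,z^+\rangle-\frac{\|z^+-z\|^2}{4r_o}\le a_t\langle\nabla W-\tilde\nabla,z\rangle+a_t^2r_o\|\nabla W-\tilde\nabla\|^2.$$

The first term on the right has mean zero. By (A.5) and (A.6),

$$\mathbb E\Phi_t-\Phi_{t-1}\le a_t\mathcal R+A_t\big(5\nu\mathcal D-\tfrac12\mathcal D_{\rm act}\big).$$

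**Contraction.** An active node contributes at most $\tau_uD_u(a_t/2-0.45A_tP_u)\le0$ to the right side. An inactive node still has $q_u=q_u^0$, so $D_u\le2\|q_u^0\|^2+2\mathbb E_u\|g_u\|^2$. It contributes at most

$$0.6\,a_t\tau_uD_u-\tfrac12a_tr_u\mathbb E_u\|g_u\|^2\le1.2\,a_t\tau_u\|q_u^0\|^2.$$

The sum of $a_t$ over the iterations in which $u$ is inactive is at most $4/(NP_u)^2\le4/B^2$. Since $\Phi_0=r_o\|q_o^0\|^2/2$, summing over $t$ gives $\mathbb E\Phi_T\le\frac12\|q^0\|_\omega^2$.

The output has $q_o=-y/r_o$, so Lemma A.4(c) gives $\Phi_T\ge\frac\nu4A_T\|q\|_\omega^2$. As $A_T\ge9/(4\nu^2)$,

$$\mathbb E\|q\|_\omega^2\le\nu\|q^0\|_\omega^2.\tag{A.7}$$

In the original coordinates, this reads $\mathbb E\|q-g^\circ\|_\omega^2\le\nu\|q^0-g^\circ\|_\omega^2$. With (A.3), the triangle inequality yields

$$\big(\mathbb E\|q-g^*\|_\omega^2\big)^{1/2}\le(0.05+0.1\cdot1.05)\|q^0-g^*\|_\omega\le\tfrac14\|q^0-g^*\|_\omega.$$

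**Resources.** At the start, each node sends $q_u^0$ to its parent, which keeps a copy of $q_u$ from then on. In an iteration, the root and each sampled node flip their children's coins, notify the selected children, and later collect their results. The point $X$, the integer $J$, and the $\mathcal O(1)$ scalars needed to compute the parameters travel with these messages. Apart from the recursive calls, each sampled node and link therefore incurs $\mathcal O(1)$ cost per iteration. The root uses $\mathcal O(T)$ rounds, as claimed.

Let $u\ne o$. In the sampled system, $\hat Z_u=\max_{o\prec v\preceq u}P_vr_v$ is deterministic and $\mathbb E_u\hat\Lambda_u=\Lambda_u/P_u$. Here an internal node with no sampled child becomes a leaf with $\hat\Lambda_u=0$. Each component is called $\mathbb E(3+J)=4$ times on average. By induction and Jensen's inequality, the expected work of $u$ is at most

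$$TP_u\big(4C_{H-1}+\mathcal O(1)\big)\sqrt{\hat Z_u(1/r_u+\Lambda_u)/P_u}.$$

The square root and $TP_u$ are both at least one, so this absorbs the nonrecursive costs. Finally, $T\le301N$, and Lemma A.1 gives

$$N^2P_u\hat Z_u\le\max_{o\prec v\preceq u}N^2P_v^2r_v\le B^{2H}Z_u.$$

This proves the bound on work. The same calculation without $\Lambda_u$ bounds the messages. $\square$

### A.3 Proof of Proposition 3.3

Let $(x^\circ,g^\circ)$ solve the system formed by the epoch, and let $e=g^\circ-g^*$. At an internal node, Cauchy–Schwarz gives $s_u\|e_u\|^2\le\sum_{c\in\operatorname{ch}(u)}\sigma_c\|e_c\|^2$. At a leaf, Theorem B.3(a) gives $s_u\|e_u\|^2\le\langle e_u,x_u^\circ-x_u^*\rangle$. Therefore the sum of $\sigma_u\|e_u\|^2$ over any one depth is at most the left side of Lemma B.2. That lemma with $\tau=\eta\sigma$ yields

$$\|g^\circ-g^*\|_\sigma^2\le\tfrac14(H+1)\eta\,\|q-g^*\|_\sigma^2=\tfrac1{64}\|q-g^*\|_\sigma^2.$$

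The new resistances lie between $\eta\sigma_u$ and $2\sigma_u$. So Theorem 3.2 gives $\mathbb E\|q^+-g^\circ\|_\sigma^2\le\frac1{81}\|q-g^\circ\|_\sigma^2$. The contraction follows from $\frac18+\frac19\cdot\frac98=\frac14$.

Since $s_{u^-}\le\sigma_u$, the quantity $R_u+s_u=R_{u^-}+\sigma_u$ is nondecreasing down the tree. It is also at least $\sigma_u$. Marking the new system by primes, we obtain

$$Z_u'\le2(R_u+s_u),\qquad1/r_u'\le1/(\eta\sigma_u),\qquad1/r_u'+\Lambda_u'\le2/(\eta s_u).$$

Substituting into Theorem 3.2 gives the costs. $\square$

### A.4 Proof of Theorem 3.4

**Accuracy.** Consider the initial $q$. Put $e_u=\nabla h_u(0)-\nabla h_u(x_u^*)$ at a leaf and $e_u=\sum_{c\in\operatorname{ch}(u)}(q_c-g_c^*)$ elsewhere. Then $\sigma_u(q_u-g_u^*)=s_ue_u-r_ug_u^*$, and convexity of the squared norm gives

$$\sigma_u\|q_u-g_u^*\|^2\le r_u\|g_u^*\|^2+s_u\|e_u\|^2.$$

At an internal node, the last term is at most $\sum_{c\in\operatorname{ch}(u)}\sigma_c\|q_c-g_c^*\|^2$. At a leaf it is at most $2D_{h_u}(0,x_u^*)$, by Theorem B.3(a). Optimality of $x^*$ implies

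$$\sum_u\big(r_u\|g_u^*\|^2+2D_{h_u}(0,x_u^*)\big)=2\big(\mathcal E(0)-\mathcal E(x^*)\big)=2\big(F(0)-F(\hat\Theta)\big).$$

Summing over at most six depths gives $\|q-g^*\|_\sigma^2\le12(F(0)-F(\hat\Theta))$. For the final $q$, (A.1) gives $\sum_i\mu_i\|\theta_i-\hat\theta_i\|^2\le\|q-g^*\|_r^2\le\|q-g^*\|_\sigma^2$. By Proposition 3.3, the output is an $\epsilon$-solution.

**Resources.** Steps 1 and 3 use each resource $\mathcal O(1)$ times, so it suffices to consider one epoch. The gradient bound follows directly from Propositions 3.1 and 3.3. For communication, fix a hub $v$ and write $\chi_u=\chi_{u\to v}$.

The physical link to a nondominant child $u$ carries only the tree link above node $u$. This costs $\mathcal O(\sqrt{1+\chi_u})$ messages, and $1+\chi_u=\kappa_u^{\rm msg}$.

Suppose $v$ has no dominant child, and let $\chi$ be the total load of its children. The hub uses $\mathcal O(\sqrt{1+\chi})$ rounds. If some child has load at least $\chi/3$, let $A$ consist of that child. Otherwise, add children to $A$ until their load lies in $[\chi/3,2\chi/3]$. In both cases $\kappa_v(A)\ge1+\chi/3$, so

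$$1+\chi/3\le\kappa_v^{\rm rnd}\le1+\chi.\tag{A.8}$$

Suppose instead that $u^*$ is dominant, and put

$$\kappa^*=1+\sum_{u\sim v,\,u\ne u^*}\chi_u=\kappa_{u^*}^{\rm msg}\le\kappa_v^{\rm rnd}.$$

We have $R_{v'}=R_v$ and $\sigma_{v'}=s_{v'}$, and $R_v/s_{v'}$ is the total load of the other children. So node $v'$ uses $\mathcal O(\sqrt{\kappa^*})$ rounds, and the tree link $vv'$ carries $\mathcal O(\sqrt{\kappa^*})$ messages.

If $v$ is the server, these messages are the only traffic on the physical link to $u^*$. This completes the bounds for all links at the server. If $v$ is a head $j$, that link also forwards the messages exchanged between $j$ and the server. There are $\mathcal O((\kappa_j^{\rm msg})^{1/2})$ of these, and $\kappa_j^{\rm msg}\le2(1+\chi_{0\to j})\le2\kappa^*$ by Proposition 3.1.

In either case the link to $u^*$ carries $\mathcal O(\sqrt{\kappa^*})$ messages. Charging a separate round for each of them, the hub uses $\mathcal O(\sqrt{\kappa^*})$ rounds. $\square$

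### A.5 Proof of Corollary 3.5

For any nonempty set $A$ of children of $v$, the inequality $1/G_v\ge\sum_{u\in A}\mu_{u\to v}$ gives

$$1+\sum_{u\in A}\chi_{u\to v}\le\max_{u\in A}\frac{L_{u\to v}}{\mu_{u\to v}}.$$

Taking all children bounds $\kappa_v^{\rm rnd}$. Each ratio is at most $\tilde L/\mu$, since $a\parallel(cb)\le c(a\parallel b)$ for $c\ge1$. For a client, the ratio is also at most $1+\gamma_i/\mu$. For a head,

$$L_{j\to0}\le\lambda_j\parallel\Gamma_j=\alpha_j\Gamma_j,\qquad\frac1{\mu_{j\to0}}\le\frac1{\lambda_j}+\frac{1+\bar\gamma_j/\mu}{\Gamma_j},$$

so the ratio is at most $1+\alpha_j\bar\gamma_j/\mu$. The gradient bound follows by summing over $l$.

For the remark after the corollary, note that one side of any partition of the clusters omits the exceptional cluster, and apply the first display to that side. $\square$

### A.6 Proof of Theorem 4.2

Let $e_1,\dots,e_d$ be the standard basis, with $d\ge3$, and let $E_s=\operatorname{span}(e_1,\dots,e_s)$. Given $\chi>0$, let $\varrho\in(0,1)$ solve $\varrho+1/\varrho=2+2/\chi$. Define

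$$M=\frac\chi2\Big(\sum_{s=1}^{d-1}(e_s-e_{s+1})(e_s-e_{s+1})^\top+(1-\varrho)e_de_d^\top\Big),\qquad w^*=(\varrho,\varrho^2,\dots,\varrho^d).$$

Direct substitution gives $(I+M)w^*=c_0e_1$, where $c_0>0$ does not depend on $d$. Split $M=M_1+M_2$ into its terms with odd and even $s$, counting the last term as $s=d$. Then $0\preceq M_a\preceq\chi I$ for $a=1,2$. The matrix $M_1$ preserves $E_s$ for even $s$, and $M_2$ preserves it for odd $s$.

**A summand.** Take $\chi=(\kappa-1)/2$ and

$$\tilde f_{il}(\theta)=\frac{\mu_i}2\|\theta\|^2+\frac{n_i}{G_i}\Big(\frac12\theta^\top M\theta-c_0\langle e_1,\theta\rangle\Big).$$

This is $L_{il}$-smooth, since $M\preceq2\chi I$. Let every other summand, at any client $i'$, be $\mu_{i'}\|\theta\|^2/2$. Minimizing (2.2) over the other variables shows that $\hat\theta_i=w^*$. After $s$ evaluations of $\nabla\tilde f_{il}$, all subspaces lie in $E_s$.

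**Rounds or a link.** Write $\kappa=\kappa_v(A)$ as in (2.3), and take $\chi=\kappa-1$. Let side 1 consist of the subtrees of the children in $A$. Let side 2 consist of all other machines. Information crosses between the sides only when the resource is used.

For $\varsigma\in[0,1]$, let $\phi_a(\varsigma)$ be the total load of side $a$ at $v$ when each $L_{il}$ on that side is replaced by $\mu_i+\varsigma(L_{il}-\mu_i)$. The function $\phi_a$ is continuous, with $\phi_a(0)=0$ and $\phi_a(1)\ge\chi$. Replace each eigenvalue of $M_a$ by its smallest preimage under $\phi_a$. This gives a matrix $0\preceq K_a\preceq I$ with $\phi_a(K_a)=M_a$, which preserves every subspace that $M_a$ preserves. On side $a$, set

$$\tilde f_{il}(\theta)=\tfrac12\theta^\top\big(\mu_iI+(L_{il}-\mu_i)K_a\big)\theta.$$

Subtract $\langle c,\theta\rangle$ from every summand of one fixed client on side 1.

The Hessians on each side commute, so that side's variables can be minimized out one eigendirection at a time. Up to an additive constant, this leaves

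$$\frac1{2G_v}w_v^\top(I+M)w_v-\langle\psi(K_1)c,w_v\rangle.$$

Here $\psi(\varsigma)>0$ is a product over the links from the fixed client to $v$. A link of weight $\gamma$ contributes $\gamma/(\gamma+m)$, where $m$ is the curvature of the subtree below it, and an infinite weight contributes $1$. Choose $c=c_0G_v^{-1}\psi(K_1)^{-1}e_1$. This vector lies in $E_2$, and its norm does not depend on $d$. The optimal $w_v$ is then $w^*$. By Section 2, it is a convex combination of the $\hat\theta_i$, so some client has last coordinate at least $\varrho^d$.

Up to and including the first use of the resource, all subspaces lie in $E_2$. Suppose they lie in $E_s$ just after some use. Each side preserves $E_s$ or $E_{s+1}$, so they lie in $E_{s+1}$ up to and including the next use. A run with $s$ uses therefore stays within $E_{s+2}$.

**Conclusion.** Let $\mu_{\min}=\min_i\mu_i$. In both constructions, a run with at most $d-3$ uses outputs points of $E_{d-1}$, and so

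$$\sum_i\mu_i\|\theta_i-\hat\theta_i\|^2\ge\mu_{\min}\varrho^{2d}.$$

In both, $F$ has a single linear term $-\langle c,\theta_i\rangle$, where $\|c\|>0$ does not depend on $d$. Thus $0<F(0)-F(\hat\Theta)\le\|c\|^2/(2\mu_{\min})$.

Let $d$ be the largest integer with $\varrho^{2d}\ge\epsilon\|c\|^2/\mu_{\min}^2$. It is at least $3$ for small $\epsilon$. A run with at most $d-3$ uses then has error at least $2\epsilon(F(0)-F(\hat\Theta))$. By Markov's inequality, such runs have probability at most $1/2$. The expected number of uses is therefore at least $(d-2)/2$.

Finally, $\log^2(1/\varrho)\le\varrho+1/\varrho-2\le4/(\kappa-1)$. Hence

$$\frac{d-2}2\ge\frac18\sqrt{\kappa-1}\,\log\frac1\epsilon-C',$$

where $C'$ does not depend on $\epsilon$. The theorem follows for small $\epsilon$. $\square$

### A.7 Proof of Corollary 5.1

Take $d=1$ and $f_i(\theta)=\mu\theta^2/2$. Then $G_v$ is the diagonal entry at $v$ of the inverse Hessian of (2.2). The Hessian of $F$ has eigenvalues $\mu$, $\mu+\alpha\gamma$, and $\mu+\gamma$, with multiplicities $1$, $k-1$, and $n-k$. By symmetry, $G_i$ is the average of their reciprocals. This gives $\kappa_{il}^{\rm grad}$.

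Let $\bar\mu=(n/k)(\gamma\parallel\mu)$. After minimizing out the clients and the server, the Hessian in the head variables has eigenvalue $\bar\mu$ once and $\bar\mu+\lambda_j$ with multiplicity $k-1$. Hence $G_j\bar\mu=\beta$. The case $\alpha=1$ follows by taking a limit.

Also $\mu_{j\to0}=(n/k)(\alpha\gamma\parallel\mu)$, and likewise for $L_{j\to0}$. Put

$$\phi(a)=\frac{a\parallel\tilde L}{a\parallel\mu}-1=\frac{a(\tilde L-\mu)}{\mu(a+\tilde L)}\asymp\frac{\min\{a,\tilde L\}}\mu.$$

The children of the server have total load $\phi(\alpha\gamma)$, and those of a head have total load $\beta\phi(\gamma)$. In each case the load is shared equally by at least two children, so none is dominant. The claims follow from (2.3) and (A.8). $\square$

## B Useful Results

**Lemma B.1 (Summation by Parts).** For any set $U$ of nodes and any vectors $x_u,I_u$,

$$\sum_{u\in U}\Big\langle x_u,\ I_u-\sum_{c\in\operatorname{ch}(u)\cap U}I_c\Big\rangle=\sum_{u\in U}\big\langle x_u-\mathbf 1\{u^-\in U\}x_{u^-},\ I_u\big\rangle.$$

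*Proof.* Collect the coefficient of each $I_u$. $\square$

**Lemma B.2.** Let $\tau_u\ge0$. Let $(x^\circ,g^\circ)$ solve (3.1) with resistances $r_u+\tau_u$ and offsets $b_u+\tau_uq_u$. Then

$$\|g^\circ-g^*\|_r^2+\sum_u\langle\nabla h_u(x_u^\circ)-\nabla h_u(x_u^*),x_u^\circ-x_u^*\rangle\le\tfrac14\|q-g^*\|_\tau^2.$$

*Proof.* Subtract the two systems and apply Lemma B.1 to the whole tree. With $e=g^\circ-g^*$, the left side equals $\sum_u\tau_u\langle q_u-g_u^*-e_u,e_u\rangle$. Now use $\langle a-e,e\rangle\le\|a\|^2/4$. $\square$

**Theorem B.3.** Let $h$ be convex and $\ell$-smooth, and let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

(a) (Nesterov, 2018, Theorem 2.1.5.) The quantity $\|\nabla h(x)-\nabla h(y)\|^2$ is at most $2\ell D_h(x,y)$ and at most $\ell\langle\nabla h(x)-\nabla h(y),x-y\rangle$.

(b) (Beck and Teboulle, 2009, Theorem 4.4.) If $x^*$ minimizes $h$, then $t$ accelerated gradient steps from $x_0$ give $h(x_t)-h(x^*)\le2\ell\|x_0-x^*\|^2/(t+1)^2$.

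(c) (Efron–Stein inequality; Boucheron et al., 2013, Theorem 3.1, applied to each coordinate.) If $Y$ is a vector-valued function of independent coins $\xi_c\sim\operatorname{Bernoulli}(p_c)$, then

$$\mathbb E\|Y-\mathbb EY\|^2\le\sum_cp_c(1-p_c)\,\mathbb E\big\|Y|_{\xi_c=1}-Y|_{\xi_c=0}\big\|^2.$$
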